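# A Universally Stable Loss for Large-Margin Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loss function of a large-margin classifier is usually picked from a short list by comparing estimated accuracy and stability. We show that, up to a constant factor, this choice can be made before seeing any data. Consider Gaussian features and any mixture of probit, logistic, heavy-tailed and label-flipping noise, with Bayes error $R$. One fixed convex loss with a logarithmic right tail has decision boundary instability of order $Rd/n$. No convex loss improves on its instability or its excess error by more than an absolute constant, even if the loss and the ridge penalty are chosen in hindsight from the sample and the true boundary. We characterize the decreasing Lipschitz losses with this property. None is bounded below. In particular, under label flips the optimally tuned support vector machine and logistic regression have instability at least of order $\sqrt R\,d/n$. For log-concave features and arbitrary labels, the same fixed loss is within logarithmic factors of the best linear error and of the best possible instability.

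## 1 Introduction

A linear classifier is most often trained by minimizing a convex function of the margins. The support vector machine (SVM), logistic regression, boosting, distance weighted discrimination (DWD; Marron et al., 2007) and the large-margin unified machines (LUM; Liu et al., 2011) differ in which function they use. All of these losses are classification calibrated (Bartlett et al., 2006), so calibration does not say which to prefer.

Sun, Cheng and Liu (2017) proposed to decide by stability. From a list of losses, they keep those whose generalization error (GE) is not significantly worse than the best, and then take the one with the smallest decision boundary instability (DBI). Their proposal raises a more basic question: which loss is the most accurate and stable when the list contains *every* convex loss?

In the literature, the answers either concern a worst case or depend on the distribution. Ben-David et al. (2012) showed that the hinge loss essentially has the best worst-case guarantee in terms of margin error. Efron (1975) and Lee and Wang (2015) computed relative efficiencies of standard methods for normal classes. Taheri et al. (2020) optimized the loss for a known link function in proportional asymptotics. For regression, Feng et al. (2024) identified the most efficient convex loss and estimated it from the data.

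In this paper, we show that a single loss serves for a large nonparametric family of noise distributions. We prove four statements.

1. A fixed convex loss $L_*$, with no tuning, estimates the boundary with squared error of order $Rd/n$ (Theorem 1).
2. With high probability, all convex losses and ridge penalties simultaneously have squared error at least of this order (Theorem 2). Hence no selection rule can gain more than a constant factor over $L_*$.
3. An integral condition on the right tail determines which decreasing Lipschitz losses share this property (Theorem 3). The SVM, logistic regression, DWD and all LUM losses considered by Sun et al. fail it by a power of $R$.
4. With non-Gaussian features and no model for the labels, $L_*$ remains nearly optimal in accuracy and stability (Theorem 4 and Proposition 2).

The loss $L_*$ is not new. Up to scaling, Ostrovskii and Bach (2021) introduced it as a self-concordant substitute for the logistic loss. It is also known that label flips can defeat the usual convex losses (Long and Servedio, 2010), and that losses unbounded below can help. Examples are the linear loss (van Rooyen et al., 2015) and the leaky perceptron loss, whose leak is set from the noise rate (Bylander, 1994; Diakonikolas et al., 2019). The logarithmic tail acts as a leak that sets itself. For probit and logistic noise, rates of the form in Theorem 1 were obtained, up to logarithms, by Kuchelmeister and van de Geer (2024) and Hsu and Mazumdar (2024). To our knowledge, the comparison with all convex losses in hindsight and the characterization of the losses that survive it are new.

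Section 2 defines the classifiers, which are linear and have no intercept. Section 3 contains the first three results, and Section 4 treats arbitrary labels. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Large-Margin Classifiers

This section fixes notation and introduces the loss $L_*$.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, with $d\ge2$ and $n\geq 3$. Write $V=YX$. A *loss* is a convex function $L:\mathbb R\to\mathbb R$ that is differentiable at zero with $L'(0)<0$. We write $\psi$ for minus its left derivative. For $\lambda\ge0$, let $\widehat w_{L,\lambda}$ be any minimizer, when one exists, of

$$\frac1n\sum_{i=1}^nL(w^TV_i)+\frac\lambda2\|w\|^2. \tag{1}$$

The error of $w\neq0$ is $\mathrm{GE}(w)=P(w^TV\le0)$. Define

$$L_*(u)=\frac{\sqrt{u^2+4}-u}{2}-\log\Big(2+\sqrt{u^2+4}\Big).$$

This loss grows linearly on the left and behaves like $-\log u$ on the right. Its slope $\psi_*(u)\in(0,1)$ solves $u=1/\psi_*-1/(1-\psi_*)$. Therefore

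$$\psi_*(u)+\psi_*(-u)=1,\qquad \frac1{u+2}\le\psi_*(u)\le\frac1{u+1}\ \ (u\ge0),\qquad -\psi_*'(u)\asymp\frac1{(1+|u|)^{2}}. \tag{2}$$

Let $\widehat w_*$ minimize (1) with $L=L_*$ and $\lambda=n^{-2}$. This small penalty only ensures existence on separable samples.

Throughout, we set

$$\ell=\log n,\qquad \varepsilon=d\,\ell^3/n.$$

The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. They are absolute unless a dependence is stated.

## 3 Universal Stability

In this section, we compare $L_*$ with all other losses under the following model.

(M1) $X\sim N(0,I_d)$ and $Y=\mathrm{sign}(e_*^TX+S\xi)$. Here $e_*$ is a unit vector, $\xi\sim N(0,1)$, $S\in[0,\infty]$ has an arbitrary distribution, and $X,S,\xi$ are independent.

(M2) The Bayes error $R=\mathrm{GE}(e_*)$ lies in $(0,1/4]$.

Assumption (M1) covers probit, logistic, Laplace and Student noise, all of which are normal scale mixtures (Andrews and Mallows, 1974). The value $S=\infty$ produces a purely random label. Thus *label flipping* at rate $R$ is the case where $S=\infty$ with probability $2R$ and $S=0$ otherwise. Under (M1), population minimizers of different losses point in the same direction (Li and Duan, 1989). This is precisely the situation in which stability has to break the tie.

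If $w^Te_*>0$, we write

$$w=(e_*+\delta)/s,\qquad \delta\perp e_*,\quad s>0,\qquad \tau(w)=\|\delta\|.$$

Otherwise we put $\tau(w)=\infty$. Above a point $z$ of the Bayes boundary, the boundary of $w$ has height $-\delta^Tz$. For standard normal $z$, its mean square is $\tau(w)^2$. By symmetry, the fitted $\delta$ is centered at zero. Hence $\tau^2$ is the realized version of DBI, which Sun et al. (2017) define as the average variance of this height.

The same quantity controls accuracy. Let $p(u)=E\Phi(u/S)$, where $\Phi$ and $\phi$ denote the standard normal distribution function and density. The excess error is

$$\mathcal E(w)=\mathrm{GE}(w)-R=2\int_0^\infty\{2p(u)-1\}\,\phi(u)\,\Phi(-u/\tau(w))\,du,$$

with "$\ge$" when $\tau(w)=\infty$. Since $2p-1$ is concave and nonnegative on $(0,\infty)$, a change of variables gives, for $k\ge1$,

$$\tau(w)\le k\,\tau(w')\quad\Longrightarrow\quad\mathcal E(w)\le k^2\,\mathcal E(w'). \tag{3}$$

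### 3.1 Instability of the Fixed Loss

**Theorem 1** *Suppose (M1)–(M2) hold and $\varepsilon\le c$. With probability at least $1-n^{-2}$,*

$$\tau(\widehat w_*)\le C\sqrt{\frac{R\,(d+\log n)}{n}}+C\,\frac{d\log^3n}{n}. \tag{4}$$

The bound depends on the noise only through the Bayes error, which the classifier does not need to know. The proof is in Section A.2.

### 3.2 Selection in Hindsight

In this subsection, we show that no choice of loss improves on (4). We require one more condition.

(M3) $n\ge C$ and $\log^9n\le d\le nR/\log^{24}n$.

The upper restriction says that the sample contains more noisy labels than there are parameters. The lower restriction is used because the loss may now be fitted to the sample. Fixed $d$ is treated in Section 3.4.

**Theorem 2** *Suppose (M1)–(M3) hold. With probability at least $1-n^{-2}$, the following is true for all $w$ simultaneously. If there is a nonzero $a\in\mathbb R^n$ such that*

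$$\sum_ia_iV_i\in\mathbb Rw,\qquad a_i\ge a_j\ \text{ whenever }\ w^TV_i<w^TV_j, \tag{5}$$

*then $\tau(w)^2\ge cRd/n$. On the same event, every $\widehat w_{L,\lambda}$ satisfies (5).*

The proof is in Section A.3. Theorems 1 and 2 are proved on a common event, and under (M3) the right side of (4) is at most $C\sqrt{Rd/n}$. Together with (3), they give our main result.

**Corollary 1** *Suppose (M1)–(M3) hold. With probability at least $1-n^{-2}$,*

$$\tau(\widehat w_*)^2\le C\inf_{L,\lambda}\tau(\widehat w_{L,\lambda})^2\qquad\text{and}\qquad\mathcal E(\widehat w_*)\le C\inf_{L,\lambda}\mathcal E(\widehat w_{L,\lambda}),$$

*where the infima range over all convex losses and all $\lambda\ge0$.*

The comparison holds for each distribution separately, and the infima are taken after the sample is drawn. It therefore covers cross-validation, selection by estimated DBI, nonparametric estimation of the loss, and an oracle that knows $e_*$.

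**Remark 1** Theorem 2 also covers criteria that are not sums. Suppose that $-a\ne0$ is a subgradient of a permutation-invariant convex function of the $n$ margins. Swapping two margins in the subgradient inequality gives the ordering in (5).

### 3.3 Characterization of Universally Stable Losses

Let $\mathcal L$ be the class of losses with $0\le\psi\le1$ and $\psi(\infty)=0$. It contains the hinge, logistic and LUM losses, as well as $L_*$. For $L\in\mathcal L$, define the nondecreasing functions

$$A(s)=\int_0^1u\,\psi(u/s)\,du,\qquad B(s)=\int_0^1\psi(u/s)^2\,du.$$

**Toy Example:** Consider label flipping. The mislabeled points push $w$ toward zero with a force of order $R$, and the other points push back with a force of order $A(s)$. The fitted scale thus satisfies $A(s)\asymp R$, and the gradient then has variance of order $R+B(s)$. For the hinge loss, $A(s)=s^2/2$ and $B(s)=s$ when $s\le 1$. About $n\sqrt R$ points become support vectors, although only $nR$ are mislabeled. For $L_*$, (2) gives $A(s)\asymp B(s)\asymp s$, and there is no such inflation.

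We call $L$ *universally stable* if there is a constant $C_L$ with the following property. Whenever (M1)–(M3) hold and $n\ge C_L$, with probability at least $1/2$,

$$\inf_\lambda\tau(\widehat w_{L,\lambda})\le C_L\inf_{L',\lambda}\tau(\widehat w_{L',\lambda}).$$

**Theorem 3** *Let $L\in\mathcal L$, and let the constants depend on $L$.*

*(i) $L$ is universally stable if and only if*

$$\sup_{0<s\le1}B(s)/A(s)<\infty. \tag{6}$$

*No loss in $\mathcal L$ that is bounded below satisfies (6).*

*(ii) Under (M1)–(M3) with label flipping, with probability at least $1-n^{-2}$,*

$$\inf_{\lambda\ge0}\tau(\widehat w_{L,\lambda})^2\ge c\,\frac dn\Big[R+\inf\{B(s):A(s)\ge cR\}\Big].$$

The proof is in Section A.2. Part (i) shows that the traditional requirement that a surrogate dominate the 0–1 loss is incompatible with universal stability in $\mathcal L$. Table 1 evaluates part (ii), using $B(s)\ge cs$ for $s\le1$.

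Table 1: Lower bounds on instability under label flipping at rate $R$, valid for every $\lambda$.

| Loss | Order of $A(s)$ | Lower bound on $n\tau^2/d$ | Universally stable |
|---|---|---|---|
| Hinge, logistic | $s^2$ | $\sqrt R$ | No |
| $\psi(u)\asymp u^{-2}$ (DWD, the other LUM losses of Sun et al.) | $s^2\log(1/s)$ | $\sqrt{R/\log(1/R)}$ | No |
| $\psi(u)\asymp u^{-\alpha}$, $1<\alpha<2$ | $s^\alpha$ | $R^{1/\alpha}$ | No |
| $\psi(u)\asymp u^{-\alpha}$, $0<\alpha\le1$ (includes $L_*$) | $s^\alpha$ | $R$ | Yes |

The gap can affect the total error. Under label flipping, $\mathcal E=(1-2R)\arctan(\tau)/\pi$. Let $R\to0$ with $d\asymp R^{-1}$ and $n\asymp R^{-9/4}$. Then $\mathrm{GE}(\widehat w_*)=(1+o_P(1))R$, whereas the best-tuned SVM and logistic regression have $\mathrm{GE}\ge cR^{7/8}$ with probability tending to one.

### 3.4 Relationship with Asymptotic DBI

For fixed $d$, Sun et al. (2017) approximate DBI by the sandwich covariance. Suppose that the unpenalized population minimizer is $e_*/s$, and put $\psi_s=\psi(\cdot/s)$. Let $U=e_*^TV$, which has density $g=2\phi p$. Their approximation then equals $(d-1)v(L)/n$, where

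$$v(L)=\frac{E\psi_s(U)^2}{\big(\int g\,d\psi_s\big)^2},\qquad E\,U\psi_s(U)=0.$$

**Proposition 1** *Under (M1)–(M2), $v(L_*)\le CR$. Every convex loss with $E\psi_s(U)^2<\infty$ has $v(L)\ge cR$. Under label flipping, the squared loss has $v\ge c$ and the exponential loss has $v\ge c/\log(1/R)$.*

Thus the asymptotic efficiency of $L_*$ relative to any convex loss is bounded below by an absolute constant. The proof is in Section A.4.

## 4 Stability under Arbitrary Labels

This section removes the model for the labels. We assume only the following.

(D1) For some $K\ge1$, the projection of $X$ onto every two-dimensional subspace has a density $f$ with
$$K^{-1}1\{\|z\|\le1/K\}\le f(z)\le Ke^{-\|z\|/K}.$$

Isotropic log-concave distributions satisfy (D1) with an absolute $K$. We now let $R$ be the smallest error of a linear classifier, attained at a unit vector $e_*$.

**Theorem 4** *Suppose (D1) holds, $0<R\le c$ and $\varepsilon\le c$, where all constants depend only on $K$. Then $EL_*(w^TV)$ has a unique minimizer, which is nonzero. Its direction $e_0$ satisfies*

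$$\mathrm{GE}(e_0)\le CR\log^2(1/R).$$

*Moreover, with probability at least $1-n^{-2}$,*

$$\Big\|\frac{\widehat w_*}{\|\widehat w_*\|}-e_0\Big\|\le C\log^5n\,\Big(\sqrt{\frac{Rd}n}+\frac dn\Big). \tag{7}$$

Up to a constant, the right side of (7) also bounds the fraction of the population on which two independently trained classifiers disagree.

Under conditions of this type, logistic regression has error $\tilde O(\sqrt R)$ (Frei et al., 2021). Ji et al. (2022) showed that the square root is attained, and reached $\tilde O(R)$ by following logistic regression with a second convex minimization. Theorem 4 needs one minimization of a fixed loss. Iterative or nonconvex methods reach $O(R)$ for log-concave features (Awasthi et al., 2017; Diakonikolas et al., 2020). The latter paper shows that a fixed convex surrogate must lose a power of $\log(1/R)$.

The leading term in (7) is optimal up to logarithms among all procedures that output a linear classifier.

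**Proposition 2** *Assume (M1)–(M2) with constant $S$. Let $\widehat e$ be any statistic with values in the unit sphere such that $E\,\widehat e^{\,T}e_*\ge1/2$ for every $e_*$. Then $\sup_{e_*}E\|\widehat e-E\widehat e\|^2\ge cRd/n$.*

The proofs are in Sections A.5 and A.6.

## 5 Discussion

This paper shows that the right tail of the loss governs stability at low noise. Moving from soft to hard within the LUM family of Sun et al. changes the bound in Table 1 only by a logarithm. Replacing the tail by a logarithmic one removes a power of $R$, and leaves only a constant for any selection rule to gain.

The results have several limits. The comparison for each distribution is proved for Gaussian features only, and we have not optimized the constants or the logarithmic powers. Selection may still give useful constant-factor gains. The comparison is also confined to convex criteria: under pure label flipping, minimizing the 0–1 loss is statistically faster. Finally, the theory concerns features with mass near the boundary, so it does not cover well-separated normal classes.

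## Appendix: Technical Details

We write $P_n$ for the empirical distribution. Under (M1), let $V=Ue_*+Z$. Then $Z$ is standard normal on $e_*^\perp$ and independent of $U$. Take $p$ right-continuous, so that $U$ has density $g=2\phi p<1$, and let $F$ be its distribution function.

For $\delta\perp e_*$ with $\|\delta\|=\tau$, put $W=U+\delta^TZ$. Its density is $g_\tau(t)=Eg(t-\delta^TZ)$. Expectations involving fitted parameters are taken over a new observation only.

Since $p$ is monotone, Chebyshev's association inequality gives, with $T=e_*^TX$,

$$EU\ge(1-2R)E|T|\ge c,\qquad EU_-\le R\,E|T|\le R. \tag{A.1}$$

### A.1. Uniform Deviation Bounds

Both lemmas below assume that $n$ is large, which follows from $\varepsilon\le c$.

**Lemma 1** *Under (D1), with probability at least $1-n^{-2}/2$, every intersection $Q$ of two open or closed half-spaces satisfies*

$$|(P_n-P)(V\in Q)|+\big\|(P_n-P)\,V1\{V\in Q\}\big\|\le C\Big\{\sqrt{\varepsilon P(V\in Q)}+\varepsilon\Big\}.$$

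*In particular, $P/2-C\varepsilon\le P_n\le2P+C\varepsilon$ on these sets.*

**Proof.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $m$, with probability at least $1-n^{-3}$ and uniformly over the class,

$$|P_n-P|\le C\Big\{\sqrt{P\,m\ell/n}+m\ell/n\Big\}. \tag{A.2}$$

Intersections of three half-spaces have $m\le Cd$, which gives the scalar bound.

For the vector bound, it suffices to consider $v^TV$ for $v$ in a $1/2$-net of the sphere with at most $5^d$ points. Clip $v^TV$ at $\pm M$, where $M=C\ell$. Integrating (A.2) over the level sets of the clipped variable within $Q$ gives $C\{\sqrt{\varepsilon P(V\in Q)}+\varepsilon\}$.

By (D1), $M$ can be chosen so that $\zeta=(|v^TV|-M)_+$ satisfies $Ee^{c\zeta}\le1+1/n$. Then $E\zeta\le C/n$ and $P(\sum_i\zeta_i>x)\le e^{1-cx}$. A union bound gives $P_n\zeta\le C(d+\ell)/n$ throughout the net, with probability at least $1-n^{-3}$. ∎

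Call $a\in\mathbb R^n$ *ordered* if $a_i$ is a nonincreasing function of $U_i$. Let $k_0=\lceil d/\ell^2\rceil$.

**Lemma 2** *Under (M1), the following hold with probability at least $1-n^{-2}/2$.*

*(a) For every index set $I$, the matrix $(Z_i)_{i\in I}$ has operator norm at most $C\sqrt{d+|I|\ell}$. No hyperplane contains more than $d$ of the $V_i$, and $\sum_iU_i^2\le4n$.*

*(b) For every interval $J$, $P(U\in J)/2-C\ell/n\le P_n(U\in J)\le2P(U\in J)+C\ell/n$.*

*(c) Every ordered $a$ satisfies $\|\sum_ia_iZ_i\|\le C\sqrt{d+\ell}\,\|a\|$.*

*(d) If (M3) holds, every $a$ that is ordered after deleting $2k_0$ coordinates satisfies $\|\sum_ia_iZ_i\|\ge\sqrt d\,\|a\|/2$.*

**Proof.** For fixed $I$, the norm in (a) exceeds $\sqrt d+\sqrt{|I|}+t$ with probability at most $e^{-t^2/2}$. Take $t^2=C|I|\ell$ and sum over $I$. The other claims in (a) follow from absolute continuity and a chi-squared tail bound. Part (b) is (A.2) for intervals.

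For (c) and (d), we use the inequality of Gordon (1988). Let $\Gamma$ be a standard Gaussian $m\times n$ matrix, and consider a closed convex cone of statistical dimension $D$. With probability at least $1-2e^{-t^2/2}$, all unit vectors $a$ in the cone satisfy

$$\sqrt{m-1}-\sqrt D-t\le\|\Gamma a\|\le\sqrt m+\sqrt D+t.$$

Condition on the $U_i$ and take $m=d-1$. The cone of ordered vectors has $D=\sum_{k\le n}1/k\le1+\ell$ (Amelunxen et al., 2014). Taking $t^2=C\ell$ gives (c).

If $2k_0$ specified coordinates are left free, then $D\le2k_0+1+\ell=o(d)$. Take $t=\sqrt d/4$ and sum over at most $n^{2k_0}=e^{O(d/\ell)}$ choices of coordinates. This gives (d). ∎

Sections A.2 and A.3 work on the event where Lemmas 1 and 2 hold.

**Lemma 3** *On this event, for all $\delta$, all $t$, and all $I$ with $\{i:W_i<t\}\subset I\subset\{i:W_i\le t\}$,*

$$\Big\|\frac1n\sum_{i\in I}Z_i-\frac1n\sum_{U_i\le t}Z_i+g_\tau(t)\,\delta\Big\|\le C\Big\{\sqrt{\varepsilon D(t)}+\varepsilon\Big\},$$

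*where $D(t)=P(1\{W\le t\}\ne1\{U\le t\})\le\tau$.*

**Proof.** Apply Lemma 1 to $\{W\le t<U\}$ and $\{U\le t<W\}$. We have $EZ1\{U\le t\}=0$, and Gaussian integration by parts gives

$$EZ1\{W\le t\}=EZF(t-\delta^TZ)=-g_\tau(t)\delta.$$

By Lemma 2(a), the points with $W_i=t$ contribute at most $Cd\sqrt\ell/n\le C\varepsilon$. Finally, $D(t)\le E|\delta^TZ|\le\tau$ because $g<1$. ∎

### A.2. Proofs of Theorems 1 and 3

Fix $L\in\mathcal L$ and $\lambda\ge0$, and write $\widehat w=\widehat w_{L,\lambda}$. Constants may depend on $L$. Optimality gives weights $a_i\in-\partial L(\widehat w^TV_i)\subset[0,1]$ with

$$n^{-1}\sum_ia_iV_i=\lambda\widehat w. \tag{A.3}$$

For $r\in(0,1)$, let $x_r=\sup\{u:\psi(u)>r\}$, possibly $-\infty$. Then $\psi(u)=\int_0^11\{u\le x_r\}\,dr$, and

$$\{i:\widehat w^TV_i<x_r\}\subset\{i:a_i>r\}\subset\{i:\widehat w^TV_i\le x_r\}. \tag{A.4}$$

Integrating Lemma 1 over $r$, with Lemma 2(a) for ties, yields

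$$n^{-1}\sum_ia_iU_i=E\,U\psi(\widehat w^TV)+O(\sqrt\varepsilon). \tag{A.5}$$

This also holds if $\widehat w=0$, since then $a_i=\psi(0)$ for all $i$.

*Step 1: sign.* Suppose $\widehat w^Te_*\le0$. Then $q(u)=E\psi(u\,\widehat w^Te_*+\widehat w^TZ)$ is nondecreasing, and $q(0)\ge\psi(0)/2$. By (A.1), $E\,Uq(U)\ge q(0)EU\ge c$. But the left side of (A.5) equals $\lambda\widehat w^Te_*\le0$, a contradiction for small $\varepsilon$. Hence we may write $\widehat w=(e_*+\delta)/s$.

*Step 2: direction.* By (A.3), $\sum_ia_iZ_i=(\sum_ia_iU_i)\delta$. Integrate Lemma 3 at $t=sx_r$ over $r$ and use (A.5). This gives

$$\Big\|\kappa\delta-\frac1n\sum_i\psi(U_i/s)Z_i\Big\|\le C\big(\sqrt{\varepsilon\tau}+\varepsilon+\tau\sqrt\varepsilon\big),$$

where

$$\kappa=\int_0^1g_\tau(sx_r)\,dr+E\,U\psi(W/s).$$

Integration by parts gives $g(t)+EU1\{U\le t\}=2\int_{(-\infty,t]}\phi\,dp$. Evaluating at $t=sx_r-\delta^TZ$ and averaging over $Z$ and $r$, we find

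$$\kappa=2\int E\psi\big((u+\delta^TZ)/s\big)\,\phi(u)\,dp(u). \tag{A.6}$$

The measure $2\phi\,dp$ is symmetric with total mass $EU$. Thus $\psi(0)EU/2\le\kappa\le1$. Put $M=\|n^{-1}\sum_i\psi(U_i/s)Z_i\|$. Absorbing the terms in $\tau$, we obtain

$$cM-C\varepsilon\le\tau\le CM+C\varepsilon. \tag{A.7}$$

The vector $(\psi(U_i/s))_i$ is ordered, so Lemma 2(c) gives $\tau\le1$. Monotonicity of $\psi$ and the bounds $\phi\le g\le2\phi$ on $(0,\infty)$ give $E\psi(U/s)^2\asymp R+B(s)$. Integrating Lemma 2(b) over level sets, we get

$$c\{R+B(s)\}-C\ell/n\le P_n\psi(U/s)^2\le C\{R+B(s)\}+C\ell/n. \tag{A.8}$$

*Step 3: scale.* Taking the inner product of (A.3) with $e_*+\delta$ gives

$$\frac1n\sum_ia_i(W_i)_+=\frac1n\sum_ia_i(W_i)_-+\frac{\lambda(1+\tau^2)}s. \tag{A.9}$$

We have

$$a_i\min\{(W_i)_+,1\}=\int_0^1\!\!\int_0^11\{a_i>r,\ W_i>v\}\,dr\,dv.$$

By (A.4), these sets lie between open and closed slabs, so Lemma 1 applies. Also $c\le g_\tau\le1$ on $[0,1]$. For $W_i>1$, we have $a_i\le\psi(1/s)\le2A(s)$, while $P_nW_+\le C$ by Lemma 1. Hence

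$$cA(s)-C\varepsilon\le n^{-1}\sum_ia_i(W_i)_+\le CA(s)+C\varepsilon. \tag{A.10}$$

Both $EW_-$ and $P(W<0)$ are at most $R+\tau$. Lemma 1 therefore gives

$$n^{-1}\sum_ia_i(W_i)_-\le P_nW_-\le C(R+\tau+\varepsilon). \tag{A.11}$$

*Step 4: upper bound.* Assume (6). It extends to all $s>0$, since $B\le1$ and $A(1)>0$. Choose $\lambda>0$ with $\sqrt\lambda+A(\sqrt\lambda)\le2/n$, which is possible because $A(0+)=0$.

If $s\ge\sqrt\lambda$, then $\lambda/s\le2/n$, and (A.9)–(A.11) give $A(s)\le C(R+\tau+\varepsilon)$. If $s<\sqrt\lambda$, the same bound follows from monotonicity of $A$. By (6), (A.7), (A.8) and Lemma 2(c),

$$\tau\le C\sqrt{(R+\tau+\varepsilon)(d+\ell)/n}+C\varepsilon.$$

Solving for $\tau$ gives the bound (4). By Theorem 2, $L$ is universally stable.

For $L_*$, (2) gives $s/6\le A(s)\le s$ and $B(s)\le s$ on $(0,1]$. So (6) holds and $\lambda=n^{-2}$ is allowed. This proves Theorem 1.

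*Step 5: lower bound.* Under (M3), $\varepsilon\le\ell^{-9}\sqrt{Rd/n}\le\ell^{-21}R$. Under label flipping, $P(W\le-1)\ge P(U\le-1)/2\ge cR$. Since $a_i\ge\psi(0)$ when $W_i\le-1$, the right side of (A.9) is at least $cR$. By (A.10), $A(s)\ge cR$. Now Lemma 2(d), (A.7) and (A.8) give

$$\tau^2\ge c\{R+B(s)\}\,d/n.$$

This proves Theorem 3(ii).

If (6) fails, there are $s_j\to0$ with $B(s_j)/A(s_j)\to\infty$. Take label flipping at rate $R_j=2A(s_j)/c$, with $c$ from part (ii), and take any sufficiently large $n,d$ satisfying (M3). Then $\inf_\lambda\tau^2\ge cB(s_j)d/n$, whereas $\tau(\widehat w_*)^2\le CA(s_j)d/n$. Thus $L$ is not universally stable.

Finally, suppose that $L$ is bounded below. Then $\psi$ is monotone and integrable on $(0,\infty)$, so $u\psi(u)\to0$. Therefore $A(s)=s^2\int_0^{1/s}u\psi(u)\,du=o(s)$. Since $B(s)\ge cs$, (6) fails. ∎

### A.3. Proof of Theorem 2

We first bound the density of the margin by its tail probabilities. Let $H(x)=\min\{1,(x/R)^{3/4}\}$ and $\bar F=\min(F,1-F)$.

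**Lemma 4** *Under (M1)–(M2), $g\le CH(\bar F)$. Moreover, $g\le C\ell F/R$ wherever $F\ge n^{-2}$, and the same holds with $1-F$ in place of $F$.*

**Proof.** It suffices to prove

$$R\,g(t)\le C\,\bar F(t)\log\{e/g(t)\}. \tag{A.12}$$

Indeed, $g^{4/3}\le Cg/\log(e/g)$ then gives the first claim. The other claims are trivial if $g\le n^{-2}$, and otherwise $\log(e/g)\le C\ell$.

For $t\ge-R$, we have $F(t)\ge R/2$, since $g\le\phi(0)<1/2$ on the negative axis.

Now let $t=-u<-R$. Craig's formula states that

$$\Phi(-x)=\frac1\pi\int_0^{\pi/2}\exp\{-x^2/(2\sin^2\theta)\}\,d\theta,\qquad x\ge 0.$$

Hence $g(-u)=\int e^{-u^2x}\,d\mu(x)$ for a measure $\mu$ on $[0,\infty)$ of mass at most one. Jensen's inequality gives $g(-ku)\ge g(-u)^{k^2}$ for $k\ge1$. Choose $k^2=1+1/\log\{e/g(-u)\}$. Then $g\ge g(-u)/e$ on $[-ku,-u]$, so

$$F(-u)\ge(k-1)u\,g(-u)/e\ge cR\,g(-u)/\log\{e/g(-u)\}.$$

For the upper tail, $1-F(t)\ge\Phi(-1)$ if $t\le1$. If $t>1$, then $1-F(t)\ge\Phi(-t)\ge g(t)/(4t)$ and $t\le\log\{e/g(t)\}$. This proves (A.12). ∎

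Let $w$ and $a$ satisfy (5). If $\tau(w)>R/\ell^{12}$, the conclusion follows from (M3). Otherwise, rescale so that $w=e_*+\delta$ with $\tau\le R/\ell^{12}$. By (5) and Lemma 2(a),

$$\Big\|\sum_ia_iZ_i\Big\|=\Big|\sum_ia_iU_i\Big|\,\tau\le2\sqrt n\,\tau\|a\|. \tag{A.13}$$

The plan is to replace $a$ by a nearby vector to which Lemma 2(d) applies.

Relabel the sample so that $W_1\le\dots\le W_n$ and $a_1\ge\dots\ge a_n$. For $1\le k<n$, define

$$\pi_k=a_k-a_{k+1},\qquad I_k=\{1,\dots,k\},\qquad J_k=\{i:U_i\le W_k\},\qquad \bar k=\min(k,n-k).$$

Then $a=a_n\mathbf 1+\sum_k\pi_k\mathbf 1_{I_k}$ with $\pi_k\ge0$.

*Step 1: $I_k$ is close to $J_k$ when $\bar k\ge k_0$.* Put $h=R/\ell^7$ and $O=\{i:|\delta^TZ_i|\ge h\}$. Lemma 2(a) gives $|O|h^2\le C\tau^2(d+|O|\ell)$. Since $h\ge\ell^5\tau$,

$$|O|\le Cd/\ell^{10}\le k_0/\ell^6.$$

It follows that at most $2k$ of the $U_i$ are below $W_k-h$, and at least $k/2$ are below $W_k+h$. Because $k_0\ge\ell^7$, Lemma 2(b) gives $F(W_k-h)\le Ck/n$ and $F(W_k+h)\ge ck/n$.

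By Lemma 4, $\log F$ changes by at most $C\ell h/R=C\ell^{-6}$ on $[W_k-h,W_k+h]$. Thus $F\asymp k/n$ on this interval. The same argument gives $1-F\asymp(n-k)/n$. By Lemma 4 again, on this interval

$$g\le C\min\big\{\ell\bar k/(nR),\ H(\bar k/n)\big\}.$$

The interval therefore has probability at most $C\bar k/(n\ell^6)$. An index in $I_k\triangle J_k$ either lies in $O$ or has $|U_i-W_k|\le h$. Also $P(|\delta^TZ|\ge h)\le2e^{-\ell^{10}/2}$. Using Lemma 2(b), we conclude that

$$|I_k\triangle J_k|\le C\bar k/\ell^6,\qquad D(W_k)\le C\bar k/(n\ell^6),\qquad g_\tau(W_k)\le CH(\bar k/n). \tag{A.14}$$

*Step 2: the corresponding sums are close.* Let $r_k=\sum_{I_k}Z_i-\sum_{J_k}Z_i$ for $\bar k\ge k_0$. If $\bar k/\ell^6\le d\ell^3$, then Lemma 2(a) and (A.14) give

$$\|r_k\|\le C\sqrt{\bar k/\ell^6}\,\sqrt{d\ell^4}.$$

If $\bar k/\ell^6>d\ell^3=n\varepsilon$, then Lemma 3 and (A.14) give

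$$\|r_k\|\le Cn\tau H(\bar k/n)+C\sqrt{\bar k/\ell^6}\,\sqrt{d\ell^3}.$$

In both cases,

$$\|r_k\|\le Cn\tau H(\bar k/n)+C\sqrt{\bar kd}/\ell. \tag{A.15}$$

*Step 3: summation over levels.* For a sequence with $f_0=f_n=0$, summation by parts and the Cauchy–Schwarz inequality give

$$\sum_k\pi_kf_k=\sum_ka_k(f_k-f_{k-1})\le\|a\|\Big\{\sum_k(f_k-f_{k-1})^2\Big\}^{1/2}.$$

This is a discrete form of the information inequality for monotone scores in Feng et al. (2024). Since $\int_0^RH'^2=9/(8R)$, it yields

$$\sum_k\pi_k\sqrt{\bar k}\le C\sqrt\ell\,\|a\|,\qquad\sum_k\pi_k\,nH(\bar k/n)\le C\sqrt{n/R}\,\|a\|. \tag{A.16}$$

Define

$$\tilde a=a-\sum_{\bar k\ge k_0}\pi_k(\mathbf 1_{I_k}-\mathbf 1_{J_k}).$$

After the first $k_0$ and last $k_0$ coordinates are deleted, the vectors $\mathbf 1_{I_k}$ with $\bar k<k_0$ are constant. Hence $\tilde a$ is ordered on the remaining coordinates. By (A.14) and (A.16), $\|a-\tilde a\|\le C\ell^{-5/2}\|a\|\le\|a\|/2$. Lemma 2(d), (A.13), (A.15) and (A.16) now give

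$$\frac{\sqrt d}4\|a\|\le\Big\|\sum_i\tilde a_iZ_i\Big\|\le\|a\|\Big\{2\sqrt n\,\tau+C\tau\sqrt{n/R}+C\sqrt{d/\ell}\Big\}.$$

For large $n$, the last term is absorbed on the left. Since $a\ne0$, we obtain $\tau\ge c\sqrt{Rd/n}$.

*Step 4: minimizers satisfy (5).* For any convex loss, (A.3) holds with $a_i\in-\partial L(\widehat w^TV_i)$. Convexity gives the ordering in (5). By Lemma 1, $P_n(\widehat w^TV\le0)\ge R/2-C\varepsilon>0$. At any such point, $a_i\ge\psi(0)>0$. Thus $a\ne0$. ∎

### A.4. Proof of Proposition 1

Let $f(x)=H(\min(x,1-x))$. Lemma 4, Fubini's theorem and the Cauchy–Schwarz inequality give

$$-\int g\,d\psi_s\le-C\int f(F)\,d\psi_s=C\int\psi_s\,f'(F)\,dF\le C\{E\psi_s(U)^2/R\}^{1/2}.$$

Thus $v(L)\ge cR$.

For $L_*$, the equation $EU\psi_s(U)=0$ and (A.1) give $A(s)\le CR$. By (6), $E\psi_s(U)^2\le C\{R+B(s)\}\le CR$. The denominator of $v(L_*)$ is $\kappa^2$, with $\kappa$ given by (A.6) at $\delta=0$. Since $\kappa\geq c$, we have $v(L_*)\le CR$.

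Under label flipping, $dp$ is a point mass at zero. The same integration by parts shows that the denominator is $\{\psi(0)EU\}^2\le\psi(0)^2$ for the two remaining losses.

For the squared loss, take $\psi(u)=1-u$. Then $1/s=EU$ and $E\psi_s(U)^2=1-(EU)^2\ge1-2/\pi$.

For the exponential loss, the scale equation gives $R\,E|T|e^{|T|/s}\le1$. Hence $1/s\le C\log(1/R)$, and $E\psi_s(U)^2\ge c\min(s,1)\ge c/\log(1/R)$. ∎

### A.5. Proof of Theorem 4

Write $\psi=\psi_*$. For unit vectors $z,z',v$ and $f\ge0$, integration in a two-dimensional projection and (D1) give

$$P(z^TX\,z'^TX<0)\le C\|z-z'\|,\qquad E|z'^TX|\,1\{z^TX\,z'^TX<0\}\ge c\|z-z'\|^2, \tag{A.17}$$

$$E|v^TX|^jf(z^TX)\le C\int f(t)e^{-|t|/(2K)}\,dt,\qquad j=0,1,2. \tag{A.18}$$

Since $\psi-1/2$ is odd,

$$G(z,s):=E\,V\psi(z^TV/s)=\tfrac12EV+E\,X\{\psi(z^TX/s)-\tfrac12\}.$$

Define $G^\circ$ in the same way from $V^\circ=\mathrm{sign}(e_*^TX)X$. We have $P(V\ne V^\circ)=R$, and the marginals of $X$ have exponential tails. Therefore

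$$\|G-G^\circ\|=\tfrac12\|EV-EV^\circ\|\le b:=CR\log(1/R).$$

*Step 1: approximate roots of $G$.* Let $z$ be a unit vector with $\|G(z,s)\|\le\nu$, where $\nu+b$ is small. Put $\theta=\|z-e_*\|$. By (2), (D1) and (A.17),

$$\nu+b\ge e_*^TG^\circ(z,s)=E|e_*^TX|\,\psi(z^TV^\circ/s)\ge c\{\theta^2+\min(s,1)\}.$$

Next, $|\psi(u)-1\{u<0\}|\le1/(1+|u|)$. By (A.18), $G^\circ(z,s)$ is therefore within $Cs\log(e/s)$ of $EV^\circ1\{z^TV^\circ<0\}$. By (A.17), the inner product of this last vector with $e_*-z$ is at least $c\theta^2$. Consequently,

$$s\le C(\nu+b),\qquad\theta\le C(\nu+b)\log\frac1{\nu+b}. \tag{A.19}$$

*Step 2: accuracy.* We have $L_*(u)\ge u_--\log(4+|u|)$. Since $R>0$, compactness gives $\inf_{\|z\|=1}E(z^TV)_->0$. The population risk is thus coercive, and it is strictly convex. Its unique minimizer is nonzero because $\|EV\|\ge E|e_*^TX|-2b\ge c$.

Write this minimizer as $e_0/s_0$, so that $G(e_0,s_0)=0$. By (A.19) and (A.17), $\mathrm{GE}(e_0)\le CR\log^2(1/R)$.

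*Step 3: the fitted classifier is an approximate root.* Work on the event of Lemma 1. Then $P_nV\ne0$, so $\widehat w_*=\widehat e/\widehat s$ for a unit vector $\widehat e$. Since $u\psi(u)\le1$, (A.3) gives $\lambda\|\widehat w_*\|^2\le1$. Hence $\|\lambda\widehat w_*\|\le1/n$.

Put $\nu=\|G(\widehat e,\widehat s)\|+\varepsilon$. By (2), $\psi(u)>r$ implies $u<1/r$. Integrating Lemma 1 over the level sets of $\psi$ gives

$$\nu\le C\int_0^1\sqrt{\varepsilon P(\widehat e^{\,T}V\le\widehat s/r)}\,dr+C\varepsilon\le C\sqrt{\varepsilon\,(R+\|\widehat e-e_*\|+\widehat s)}+C\varepsilon.$$

The first inequality shows that $\nu\le C\sqrt\varepsilon$, so (A.19) applies. Since $\nu\ge1/n$ and $b\le C(\ell R+\varepsilon)$, we get $\nu\le C\sqrt{\varepsilon\ell(\nu+\ell R)}+C\varepsilon$. Hence

$$\nu\le C\ell\big(\sqrt{\varepsilon R}+\varepsilon\big). \tag{A.20}$$

*Step 4: stability.* Let $\Delta=\|\widehat e-e_0\|$, which we may assume positive. By (A.19), $\Delta$, $s_0$ and $\widehat s$ are as small as required once the constant $c$ in the theorem is small. Put

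$$v=(\widehat e-e_0)/\Delta,\qquad w_t=e_0+t\Delta v,\qquad k(x)=-\psi'(x/s_0)/s_0\asymp\frac{s_0}{(s_0+|x|)^2}.$$

Then

$$G(\widehat e,s_0)=-\Delta\int_0^1E\,X(v^TX)\,k(w_t^TX)\,dt.$$

For $t\in[0,1]$, we have $1/2\le\|w_t\|\le1$ and $|v^Tw_t|\le\Delta/2$. Apply (A.18) for upper bounds, and the lower bound in (D1) on the strip $|w_t^TX|\le s_0$. This gives

$$E(v^TX)^2k(w_t^TX)\asymp1,\qquad E|v^TX||w_t^TX|\,k(w_t^TX)\le Cs_0\log(e/s_0).$$

Taking inner products with $v$ and with $\widehat e=w_t+(1-t)\Delta v$, we obtain

$$\|G(\widehat e,s_0)\|\ge c\Delta,\qquad|\widehat e^{\,T}G(\widehat e,s_0)|\le C\{\Delta^2+\Delta s_0\log(e/s_0)\}. \tag{A.21}$$

Also,

$$\partial_sG(\widehat e,s)=s^{-2}E\,X(\widehat e^{\,T}X)\,|\psi'(\widehat e^{\,T}X/s)|.$$

For $s\le1$, (2), (D1) and (A.18) give $\widehat e^{\,T}\partial_sG\ge c$ and $\|\partial_sG\|\le C\log(e/s)$. The first of these bounds and (A.21) imply

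$$|\widehat s-s_0|\le x:=C\{\nu+\Delta^2+\Delta s_0\log(e/s_0)\}.$$

Integrating the second bound between $s_0$ and $\widehat s$ gives

$$c\Delta\le\nu+Cx\log\frac e{\max(x,s_0)}\le C\Big\{\nu\log\frac e\nu+\Delta^2\log\frac e\Delta+\Delta s_0\log^2\frac e{s_0}\Big\}.$$

The last two terms are absorbed on the left because $\Delta$ and $s_0$ are small. Thus $\Delta\le C\ell\nu$, and (A.20) gives (7). ∎

### A.6. Proof of Proposition 2

We average the Cramér–Rao inequality over the sphere. Let $m(z)=E\widehat e$ when $e_*=z$. The divergence theorem on the sphere, with the uniform probability measure, gives

$$\int\mathrm{div}\,m=(d-1)\int z^Tm(z)\ge(d-1)/2,$$

where $\mathrm{div}$ is the tangential divergence.

In each unit tangent direction, the score has mean zero and variance $2n\int\phi\,p'^2/p\le Cn/S$. By the Cauchy–Schwarz inequality,

$$\mathrm{div}\,m\le\big\{E\|\widehat e-m\|^2\big\}^{1/2}\{C(d-1)n/S\}^{1/2}.$$

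Hence $\sup_zE\|\widehat e-m\|^2\ge c(d-1)S/n$. The result follows because $R=\arctan(S)/\pi\le S$. ∎
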